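\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\LL}{\mathbb L}
\newcommand{\E}{\mathbb E}
\newcommand{\Shr}{\operatorname{Shr}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Sour}{\mathcal S}
\newcommand{\ind}{\mathbf 1}
\title{Randomness That Shares a Secret\\ but Cannot Authenticate a Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Aggarwal (2026) showed that two-out-of-two sharing of long secrets is possible with randomness that is not extractable. His sources lack at most two bits of entropy, so they still support strong message authentication, a task usually considered less demanding than privacy. We ask whether all randomness that suffices for secret sharing suffices for authentication.

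It does not. For every fixed $n\ge2$ and all large $b$ we give a perfect two-out-of-$n$ scheme for $b$-bit secrets with $O(b)$-bit keys, on whose source class every deterministic, non-interactive one-time MAC can be forged by an unbounded adversary with probability at least an absolute constant. This holds for one-bit messages and tags of any length. We also classify all access structures. If the unauthorized sets are the chains of a rooted forest, a similar counterexample exists, with forgery probability $\Omega(1/n)$. For every other structure, perfect sharing of $b$ bits yields a one-bit MAC with forgery probability $2^{-b}$. Finally, for $O(\log b)\le\ell\le b$ and $O(b^2)$-bit keys, the min-entropy that two-party sharing guarantees in $\ell$ bits computed from the key is $\log\ell-\log\log\ell\pm O(1)$.
\end{abstract}

\section{Introduction}
Cryptographic tasks differ in how much they ask of their randomness, and the usual dividing line runs between privacy and authenticity. A $d$-bit key with min-entropy well above $d/2$ is enough for message authentication~\cite{MW97,DS02}. Encryption and secret sharing cannot be based on entropy alone, even when very little of it is missing~\cite{DOPS04}.

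For encryption this ordering holds source class by source class. Bosley and Dodis~\cite{BD07} showed how to extract nearly uniform bits from any class that can encrypt substantially more than $\log d$ bits. Those bits can then be used for authentication.

\paragraph{Sharing does not imply extraction.}
Aggarwal~\cite{Agg26} recently ruled out the analogous theorem for secret sharing, answering a question of~\cite{BD07,ACOR22}. His class shares $b$-bit secrets between two parties, and every one-bit extractor for it has error at least $1/6$. However, its sources have min-entropy at least $b$ on $b+2$ bits. Using them in place of a uniform key increases the probability of any event by a factor of at most four, so they authenticate almost as well as uniform keys. The example is therefore consistent with a weaker form of the Bosley--Dodis principle:
\begin{quote}
\emph{If a class of sources suffices for sharing long secrets, must it suffice for authentication?}
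\end{quote}

\subsection{Our results}
For threshold two the answer is no, for any number of parties. We work in the model of~\cite{DS02,BD07,Agg26}, where the key is the only randomness and adversaries are unbounded. A MAC is deterministic and non-interactive, and only has to authenticate one bit, once. Its tags may have any length.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for every $n\ge2$ and all $b\ge b_0(n)$. There are a source class $\Sour$ and a perfectly correct two-out-of-$n$ scheme for $b$-bit secrets, perfectly private for $\Sour$, such that:
\begin{enumerate}
\item keys have $O(n^2b)$ bits and shares have $12(n-1)b$ bits;
\item every MAC has forgery probability at least $c$ on $\Sour$.
\end{enumerate}
Sharing and reconstruction take $O(n^2)$ operations in $\F_{2^b}$.
\end{theorem}

Two nearly uniform strings form a MAC, so one cannot extract even a suitable constant number of bits from $\Sour$ with error $c/2$. Unlike the sources of~\cite{Agg26}, ours need not be flat.

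\paragraph{Other access structures.}
Set aside the parties who are authorized on their own, since they can be handed the secret. We call an access structure a \emph{forest structure} if the remaining parties can be arranged as the nodes of a rooted forest so that a set is unauthorized exactly when it lies on one root-to-leaf path. Two-out-of-$n$ sharing is the forest with $n$ isolated roots.

\begin{theorem}\label{thm:class}
Let $\Gamma$ be an access structure on $n$ parties.
\begin{enumerate}
\item If $\Gamma$ is not a forest structure, every class that supports $\delta$-private sharing of $b$-bit secrets for $\Gamma$ has a one-bit MAC with forgery probability at most $2^{-b}+2\delta$.
\item If $\Gamma$ is a forest structure, then for all $b\ge b_0(n)$ there is a class on $O_n(b)$-bit keys that supports perfect sharing of $b$-bit secrets for $\Gamma$, and on which every MAC has forgery probability $\Omega(1/n)$.
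\end{enumerate}
\end{theorem}

Thus $t$-out-of-$n$ sharing guarantees a one-bit MAC with vanishing error exactly when $t\ge3$. It also follows that the class of Theorem~\ref{thm:main} cannot share a secret of a suitable constant length with any threshold $t\ge3$, even with privacy error $c/4$.

\paragraph{What two-party sharing does guarantee.}
The constant $c$ cannot be taken close to $1$. We can also determine how much unpredictability can be condensed into a short string.

\begin{theorem}\label{thm:rest}
Let $\Sour$ be a class on at most $2^d$ keys that supports $\delta$-private two-out-of-two sharing of $b$-bit secrets.
\begin{enumerate}
\item If $b\ge2\log(d+4)+47$, some one-bit MAC has forgery probability at most $49/50+\delta$ on $\Sour$.
\item If $\ell\ge2\log(d+2)$ and $b\ge5\log\ell+13$, some map from keys to $\{0,1\}^\ell$ takes each value with probability $O((\log\ell)/\ell)+\delta$ under every source in $\Sour$.
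\end{enumerate}
Conversely, for $n\ge2$ and $b\ge b_0(n)$, some class on $O(n^2b^2)$-bit keys supports perfect two-out-of-$n$ sharing of $b$-bit secrets and has the following property. For $1\le\ell\le b$, every map from keys to $\{0,1\}^\ell$ takes some value with probability at least $\ln(2\ell)/(32\ell)$ under some source.
\end{theorem}

We do not determine the best constant in Theorem~\ref{thm:main}, or whether item~1 of Theorem~\ref{thm:class} extends to long messages.

\subsection{Technical overview}
\paragraph{A forger on a small set.}
Any MAC splits the keys into cells according to their two tags. A forger chooses one cell for each value of the tag it observes. These cells may contain an exponentially small fraction of the keys. We must give them constant weight in a source for which the sharing scheme is perfectly private.

\paragraph{Two kinds of counterweight.}
A \emph{curve key} is a cubic polynomial whose value at $m$ is the randomness used to share $m$. Putting extra weight on some curve keys distorts the distribution of the shares, differently for each of the $2^b$ secrets. We cancel these distortions in two ways. Reweighting the curve keys by a square costs weight governed by the $L_2$ norm of the distortion. \emph{Patch keys}, under which one party's share is the same for all secrets but one, cost weight governed by its $L_1$ norm. So it suffices to split the total distortion into a part bounded in $L_2$ and a part bounded in $L_1$.

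\paragraph{Random forgers are cheap.}
Suppose that the tags are independent and uniform over $q$ values, so that cells have density $q^{-2}$. Four-wise independence splits the distortion of one cell into an $L_1$ part of size $O(1)$ and an $L_2$ part of size $O(\sqrt q)$. A random forger averages $q$ independently chosen cells, which divides the fluctuation of the $L_2$ part by $\sqrt q$. Both parts are then bounded, whatever the tag length.

\subsection{Related work}
The closest work is~\cite{Agg26}. We take from it the idea of mixing in keys under which a share does not vary with the secret. There, such shares are marked as dummies. Here they are unmarked, so that they can offset the weight of ordinary shares. For one-bit secrets, encryption was separated from extraction in~\cite{DS02}, and sharing from encryption in~\cite{DPP06}.

Dodis and Spencer~\cite{DS02} ruled out MACs for the class of all sources of entropy rate at most $1/2$. That class does not support secret sharing either. With interaction and private uniform coins, authentication is possible at low entropy rates~\cite{RW03,DW09}; such protocols are outside our model. Limits on deterministic condensing for other source models appear in~\cite{CGR24}.

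Our basic encoding is the inner-product encoding of leakage-resilient storage~\cite{CG88,DDV10}. Mixing in a second distribution to make marginals exact is a technique from the study of $k$-wise independence~\cite{AGM03,OZ18}.

\paragraph{Organization.}
After the definitions in Section~\ref{sec:def}, Sections~\ref{sec:con}, \ref{sec:forest} and~\ref{sec:rest} prove the three theorems in order.

\section{Definitions}\label{sec:def}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. For a real function $f$ on a probability space, $\|f\|=(\E f^2)^{1/2}$ and $f^\pm=\max(\pm f,0)$. Constants in $O(\cdot)$ are absolute. Those in $O_n(\cdot)$ depend only on $n$, and $o(1)$ refers to $b\to\infty$ with $n$ fixed. A \emph{source class} $\Sour$ is a set of distributions on a finite key set $\K$.

\begin{definition}[Sharing from a source class]
An access structure is a monotone family of nonempty \emph{authorized} subsets of $[n]$. A scheme for it gives party $j$ a share $\Shr_j(m,k)$ determined by the secret $m\in\{0,1\}^b$ and the key $k$. We always require \emph{perfect correctness}: each authorized set has a map that recovers $m$ from its shares, for all $m$ and $k$. The scheme is \emph{$\delta$-private for $\Sour$} if, for $K\sim P\in\Sour$, the shares of any unauthorized set under any two secrets are within statistical distance $\delta$. It is \emph{perfect} if $\delta=0$.
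\end{definition}

\begin{definition}[Forgery probability]
A (one-bit) \emph{MAC} is a pair of functions $T_0,T_1$ on $\K$, the tags of the two messages. Its forgery probability on $\Sour$ is the supremum of
\[
 \Pr_{K\sim P}\bigl[A(T_\mu(K))=T_{1-\mu}(K)\bigr]
\]
over $P\in\Sour$, $\mu\in\{0,1\}$ and functions $A$.
\end{definition}

This corresponds to a receiver who accepts only the correct tag. Accepting more tags, or allowing more messages, can only help the forger.

\section{The construction}\label{sec:con}
Let $V=\F_{2^b}$ and $B=2^b$. Let $\LL$ be the extension of $V$ of size $N=B^{11}$, with trace $\Tr:\LL\to V$. A \emph{piece} is an element of $\Omega=\LL\times V$. Two pieces $(u,a)$ and $(y,a')$ \emph{encode} the value $a+a'+\Tr(uy)$. Put
\[
 h_y(u,a)=a+\Tr(uy),
\]
so that $x$ and $(y,a')$ encode $m$ exactly when $a'=m+h_y(x)$.

Call each pair of parties an \emph{edge}. An element $(u,y,a)\in\LL^2\times V$ specifies an encoding of zero. Hence an element $\omega$ of the $V$-vector space $\X=(\LL^2\times V)^{\binom n2}$ specifies an encoding of zero on each edge, with one piece for each endpoint. Define the sharing $\Sh^j(m,\omega)$ by adding $m$ to the last coordinate of one piece on each edge, chosen by a fixed rule that avoids the pieces of party $j$. A share consists of a party's $n-1$ pieces. Any two parties recover $m$ from their common edge, and the share of $j$ does not depend on $m$.

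Fix $D$ with $4\le D\le B$; for Theorem~\ref{thm:main} we take $D=4$. There are two kinds of key.
\begin{itemize}
\item A \emph{curve key} is a polynomial $p$ of degree less than $D$ with coefficients in $\X$. It shares $m\in V$ as $\Sh^1(m,p(m))$.
\item A \emph{patch key} is a tuple $(j,\theta,\omega^+,\omega^-)\in[n]\times V\times\X^2$. It shares $m\ne\theta$ as $\Sh^j(m,\omega^+)$, and shares $\theta$ as $\Sh^j(\theta,\omega^-)$.
\end{itemize}
The scheme is perfectly correct and its keys have $O(Dn^2b)$ bits. Let $\Sour$ be the class of all key distributions for which it is perfectly private. From now on $b$ is large in terms of $n$.

\subsection{Pads and independence}
\begin{lemma}[Pads]\label{lem:pad}
\leavevmode
\begin{enumerate}
\item If $(x,x')$ is a uniform encoding of $m$, then each piece is uniform, and
\[|\E f(x)g(x')-\E f\,\E g|\le\|f\|\|g\|/\sqrt N\]
for all $f,g:\Omega\to\mathbb R$.
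\item Let $f_1,f_2\ge0$ be functions on $\Omega$ with equal means, and let $\kappa\ge4\sqrt{B/N}\,(\|f_1\|+\|f_2\|)$ be positive. There are random pairs $(x_1,y_1)$ and $(x_2,y_2)$ such that $x_r$ has density proportional to $f_r+\kappa$, the elements $y_1,y_2\in\LL$ have the same distribution, and $h_{y_r}(x_r)$ is uniform and independent of $y_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
The characters of $\Omega$ are $\chi(\Tr(\xi u)+\lambda a)$, where $\chi$ is a fixed nontrivial additive character of $V$. The operator $\Pi_yf=\E[f\mid h_y]-\E f$ projects onto those with $\lambda\ne0$ and $\xi=\lambda y$. So the $\Pi_y$ are mutually orthogonal, and
\[
 \sum_y\|\Pi_yf\|^2\le\|f\|^2,\qquad f^\circ:=\sum_y\Pi_yf=f-\E[f\mid u].
\]
Each piece has exactly $N$ partners with which it encodes $m$, so each is uniform. Given $x'=(y,a')$, the piece $x$ is uniform on $\{h_y=m+a'\}$. Thus $\E[f(x)\mid x']$ has variance $\E_y\|\Pi_yf\|^2\le\|f\|^2/N$, which proves item~1.

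For $f\in\{f_1,f_2\}$ put
\[
 f^{(y)}=f+\frac{f^\circ-N\Pi_yf}{N-1}.
\]
Each $f^{(y)}$ has the same mean as $f$, their average over $y$ is $f$, and $\Pi_yf^{(y)}=0$. Also $f^{(y)}\ge-\gamma_y(f)$, where $\gamma_y(f)=(\|f\|_\infty+N\|\Pi_yf\|_\infty)/(N-1)$. Since $\|f\|_\infty\le\sqrt{NB}\,\|f\|$ and $\|\Pi_yf\|_\infty\le\sqrt B\,\|\Pi_yf\|$, we have $\E_y\gamma_y(f)\le4\sqrt{B/N}\,\|f\|$. We can therefore choose numbers $\kappa_y\ge\max_r\gamma_y(f_r)$ with average $\kappa$. Give $(x_r,y_r)=(x,y)$ probability proportional to $f_r^{(y)}(x)+\kappa_y$.
\end{proof}

In the rest of this section, expectations are over a uniform curve key unless stated otherwise. For $i=(m,j)\in V\times[n]$, let $X_i$ be the share of party $j$ for secret $m$. It is uniform on $\Omega^{n-1}$, and the sharings of any $D$ distinct secrets are independent.

A \emph{statistic} is a sum $S=\sum_ig_i(X_i)$ in which every $g_i$ has mean zero. We write
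\[
 Y_m=\sum_jg_{m,j}(X_{m,j}),\quad \sigma_m^2=\sum_j\|g_{m,j}\|^2,\quad \sigma^2=\sum_m\sigma_m^2,\quad \|g\|_\infty=\max_i\|g_i\|_\infty.
\]
We use three properties.
\begin{itemize}
\item[(P1)] $\E Y_m^2\le2\sigma_m^2$, and hence $\E S^2\le2\sigma^2$.
\item[(P2)] If all $|f_j|\le1$, then $\bigl|\E\prod_jf_j(X_{m,j})-\prod_j\E f_j\bigr|\le n^2/\sqrt N$.
\item[(P3)] If $\|g\|_\infty\le1$, then $\E e^{\lambda Y_m}\le\exp(\sigma_m^2e^{2|\lambda|})$ for all real $\lambda$.
\end{itemize}
Two shares depend on each other only through their common edge. So Lemma~\ref{lem:pad} gives $\E Y_m^2\le(1+n/\sqrt N)\sigma_m^2$, and (P1) follows. For (P2), replace the edges one at a time by pairs of independent pieces, applying the same lemma at each step.

For (P3) we use Finner's inequality~\cite{Fin92}: if $F_j\ge0$ are functions of independent variables, and each variable is read by at most two of them, then $\E\prod_jF_j\le\prod_j\|F_j\|$. Apply it with the edges as variables and $F_j=e^{\lambda g_{m,j}}$. The power series of the exponential gives $\E F_j^2\le1+\|g_{m,j}\|^2e^{2|\lambda|}$, and (P3) follows.

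\begin{lemma}[Small sets]\label{lem:small}
There is an absolute constant $C$ such that, for every statistic $S$ and every set $E$ of curve keys of density $\rho>0$,
\[
 \E[S\mid E]\le C\bigl(\|g\|_\infty+\sigma\rho^{-1/4}\bigr).
\]
\end{lemma}
\begin{proof}
By scaling, it suffices to show $\E[S\mid E]=O(1)$ when $\|g\|_\infty\le1$ and $\sigma^2\le\sqrt\rho$. Let $\lambda=1+\frac14\ln(1/\rho)$. By (P3),
\[
 \sum_m\E(\cosh\lambda Y_m-1)\le\exp(\sigma^2e^{2\lambda})-1=O(1).
\]
For $|y|\ge4$ we have $|y|-4\le e^{\lambda(|y|-4)}\le4\rho(\cosh\lambda y-1)$. Let $Y'_m$ be $Y_m$ clipped to $[-4,4]$ and then centered. It follows that $\sum_m\E|Y_m-Y_m'|=O(\rho)$. So replacing each $Y_m$ by $Y'_m$ changes $\E[S\mid E]$ by $O(1)$.

Now $|Y'_m|\le8$ and $v:=\sum_m\E (Y_m')^2\le2\sqrt\rho$. Write $(\sum_mY'_m)^2=\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the diagonal terms. Four-wise independence gives $\E\Sigma_2^2\le2v^2$, so $\E[\Sigma_2\mid E]\le\sqrt{2v^2/\rho}\le3$. Moreover,
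\[
 \Sigma_1^2\le64\Sigma_1+\sum_{m\ne m'}(Y'_m)^2(Y'_{m'})^2,
\]
so $\E[\Sigma_1\mid E]^2\le64\,\E[\Sigma_1\mid E]+v^2/\rho$. Hence $\E[\Sigma_1\mid E]\le65$, and $\E[\sum_mY'_m\mid E]\le\sqrt{68}$.
\end{proof}

\subsection{Restoring privacy}
We now work with nonnegative measures on keys, not necessarily of mass one. The \emph{density} of a share under such a measure is taken relative to the uniform distribution on its alphabet. If no party's density depends on the secret, the normalized measure belongs to $\Sour$. We identify a function $Q\ge0$ on curve keys with $Q$ times the uniform distribution. This measure has mass $\E Q$, and gives share $i$ the density $\E[Q\mid X_i]$.

\begin{lemma}[Patches]\label{lem:patch}
Let $j\in[n]$ and $\theta\in V$, and let $f:\Omega^{n-1}\to\mathbb R$ have mean zero. Put
\[
 \kappa=8B^{-5}\sum_Z\bigl\|\E[\,|f|\mid Z]\bigr\|,
\]
where $Z$ runs over the pieces of $j$. There is a measure on patch keys, of mass $\E f^++\kappa$, under which the share of $j$ has density $f^++\kappa$ for $m\ne\theta$ and $f^++\kappa-f$ for $m=\theta$. The density of every other share does not depend on $m$.
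\end{lemma}
\begin{proof}
Assume $f\ne0$. For each sign, sample $\omega^\pm$ as follows. Draw the share of $j$ with density proportional to $f^\pm+\kappa$. Each of its pieces $Z$ then has density proportional to $\E[f^\pm\mid Z]+\kappa$. Lemma~\ref{lem:pad} applies to the two functions $\E[f^\pm\mid Z]$, since $\E f^+=\E f^-$. Draw $y$ from the resulting conditional distribution given $Z$, and let the partner of $Z$ be $(y,h_y(Z))$. All edges that avoid $j$ are uniform and independent.

Take the distribution of $(j,\theta,\omega^+,\omega^-)$, scaled to the stated mass. The claim for $j$ holds because $f^-=f^+-f$. Any other party sees one piece $(y,m+h_y(Z))$ together with independent uniform pieces. Here $y$ has the same distribution for both signs, and $m+h_y(Z)$ is uniform given $y$.
\end{proof}

Define the \emph{imbalance} of $Q$ by
\[
 \Delta(Q)=\sup\{\E[QS]:\ S\text{ a statistic with }\|g\|_\infty\le1\text{ and }\sigma\le1\}.
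\]
Call $Q$ \emph{spread} if $\sum_Z\|\E[Q\mid Z]\|\le20n^2B^4$, where $Z$ runs over all $n(n-1)B$ pieces of all the sharings.

We will also use the \emph{$\tau$-clipping} $f=\nu+g+e$ of a function $f$. Here $g$ is $f-\nu$ clipped to $[-\tau,\tau]$, and the constant $\nu$ is chosen, by continuity, so that $\E g=0$. Since $ge=\tau|e|$ pointwise,
\begin{equation}\label{eq:clip}
 \E[fg]=\|g\|^2+\tau\,\E|e|.
\end{equation}

\begin{lemma}[Completion]\label{lem:complete}
If $Q\ge0$ is spread, $\E Q\le1$ and $\Delta(Q)\le1$, then some $P\in\Sour$ satisfies $P\ge Q/4$ as measures.
\end{lemma}
\begin{proof}
Let $q_i=\E[Q\mid X_i]$ have $1$-clipping $\nu_i+g_i+e_i$. Put $S=\sum_ig_i(X_i)$ and $M=\sum_i\E|e_i|$. By~\eqref{eq:clip},
\[
 \sigma^2+M=\E[QS]\le\max(1,\sigma),
\]
which forces $\sigma^2+M\le1$.

The first counterweight is $W=(1-S)^2/2$, whose mass is at most $3/2$ by (P1). By three-wise independence, its expectation given the sharing of $m$ is $(1-Y_m)^2/2$ plus a constant. If the shares of $m$ were independent, conditioning only on $X_i$, for $i=(m,j)$, would give $(1-g_i)^2/2$ plus a constant. Write the true value as
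\[
 \E[W\mid X_i]=\text{constant}-g_i+g_i^2/2+\eta_i.
\]
Multiplying by the sign of $\eta_i$, expanding $(1-Y_m)^2$ and applying (P2) to each term gives $\E|\eta_i|=O_n(N^{-1/2})$.

Let $f_i=\E[Q+W\mid X_i]-\E[Q+W]$. The terms $g_i$ cancel, so $f_i$ is $e_i+g_i^2/2+\eta_i$ minus its mean. Also $|Y_m|\le n$, so $\E[W\mid X_i]=O_n(1)$. Therefore
\begin{equation}\label{eq:residual}
 \sum_i\E f_i^+\le M+\sigma^2/2+o(1)\le1+o(1),\qquad |f_i|\le q_i+O_n(1).
\end{equation}

For every $i=(\theta,j)$, add to $Q+W$ the measure of Lemma~\ref{lem:patch} for $f_i$. It cancels the deviation $f_i$ of party $j$ at secret $\theta$, and creates no other dependence on the secret. So the sum is perfectly private. Since $Q$ is spread, the second bound in~\eqref{eq:residual} shows that the numbers $\kappa$ add up to $O_n(1/B)$. The total mass is thus at most $1+3/2+1+o(1)\le4$. Normalizing gives $P$.
\end{proof}

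\subsection{The forger}
\begin{lemma}[Random forgers]\label{lem:forge}
For every MAC there are a random forger $A$ and functions $Q_A\ge0$, supported on the curve keys on which $A$ succeeds, such that:
\begin{enumerate}
\item $\E Q_A\le1$ always, and $\E_A\E Q_A\ge1/2$;
\item $\E_A\Delta(Q_A)=O(1)$;
\item $\E_A\|\E[Q_A\mid Z]\|\le2R^{1/4}$ for every function $Z$ of the curve key that is uniform on $R$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{cell} is a nonempty set $E=\{T_0=z,\ T_1=z'\}$ of curve keys. Let $\rho_E$ be its density, and put $\alpha_E=\Pr[T_0=z]$ and $\beta_E=\Pr[T_1=z']$. Call $E$ \emph{good} if $\alpha_E\le\beta_E$. After exchanging the two messages if necessary, the union $G$ of the good cells has density at least $1/2$. All sums below run over good cells. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
 \sum_E\alpha_E\sqrt{\rho_E}\le\sum_E\sqrt{\alpha_E\beta_E\rho_E}\le1.
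\end{equation}

Independently for each $z$, draw $A(z)$ from the distribution of $T_1$ given $T_0=z$. Let $I_E$ indicate that the cell $E$ is selected, which has probability $\rho_E/\alpha_E$. Set
\[
 Q_A=\sum_EI_E\,\alpha_E\,\frac{\ind_E}{\rho_E}.
\]
Then $\E Q_A\le1$ and $\E_AQ_A=\ind_G$, which gives item~1. For any vectors $v_E$ in a Euclidean space, independence over $z$ shows that $v^A=\sum_EI_E\alpha_Ev_E$ satisfies
\begin{equation}\label{eq:var}
 \E_A\|v^A-\E_Av^A\|^2\le\sum_E\rho_E\alpha_E\|v_E\|^2.
\end{equation}

For item~3, take $v_E=\E[\ind_E/\rho_E\mid Z]$. This is a probability density bounded by $\min(R,1/\rho_E)$, so $\|v_E\|^2\le\sqrt{R/\rho_E}$. By~\eqref{eq:cs} and~\eqref{eq:var}, $\E_A\|\E[Q_A\mid Z]\|^2\le1+\sqrt R$.

For item~2, take the $(1/\alpha_E)$-clipping $\nu_{E,i}+g_{E,i}+e_{E,i}$ of $\E[\ind_E/\rho_E\mid X_i]$. Put
\[
 \sigma_E^2=\sum_i\|g_{E,i}\|^2,\qquad M_E=\sum_i\E|e_{E,i}|,\qquad w_E=\alpha_E\sigma_E^2+M_E.
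\]
By~\eqref{eq:clip}, the statistic $\sum_ig_{E,i}(X_i)$ has expectation $w_E/\alpha_E$ given $E$. Lemma~\ref{lem:small} yields
\[
 w_E\le C+C\alpha_E\sigma_E\rho_E^{-1/4}\le C+C\sqrt{w_E\,\alpha_E/\sqrt{\rho_E}}.
\]
Hence $w_E\le2C+C^2\alpha_E/\sqrt{\rho_E}$, and~\eqref{eq:cs} gives
\begin{equation}\label{eq:total}
 \sum_E\rho_E(\alpha_E\sigma_E^2+M_E)\le2C+C^2.
\end{equation}

Let $g^A_i=\sum_EI_E\alpha_Eg_{E,i}$, define $e_i^A$ likewise, and denote their averages over $A$ by $\bar g_i$ and $\bar e_i$. Up to an additive constant,
\[
 \E[Q_A\mid X_i]=\E[\ind_G\mid X_i]+(g_i^A-\bar g_i)+(e_i^A-\bar e_i).
\]
Since $\Delta(\ind_G)\le2$ by (P1), we obtain
\[
 \Delta(Q_A)\le2+\Bigl(\sum_i\|g^A_i-\bar g_i\|^2\Bigr)^{1/2}+\sum_i\E|e_i^A-\bar e_i|.
\]
Average over $A$. The middle term is $O(1)$ by~\eqref{eq:var} and~\eqref{eq:total}. The last is at most $2\sum_E\rho_EM_E=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
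With $D=4$, the sizes and the running time are as stated. Fix a MAC and apply Lemma~\ref{lem:forge}. With probability at least $1/3$ over $A$, we have $\E Q_A\ge1/4$. By Markov's inequality, with probability at least $9/10$ we have $\Delta(Q_A)\le C'$ for an absolute constant $C'\ge1$. Item~3 with $R=B^{12}$ shows in the same way that $Q_A$ is spread with probability at least $9/10$.

Fix an $A$ with all three properties, and apply Lemma~\ref{lem:complete} to $Q_A/C'$. Under the resulting source, $A$ succeeds with probability at least $1/(16C')$.
\end{proof}

\section{General access structures}\label{sec:forest}
\subsection{Structures that force authentication}
Say that party $j$ \emph{adds to} party $i$ if some unauthorized set containing $i$ becomes authorized when $j$ joins it. The graph argument in the next lemma is classical~\cite{Wol62}.

\begin{lemma}\label{lem:pair}
If $\Gamma$ is not a forest structure, there is an unauthorized pair $\{i,j\}$ in which each party adds to the other.
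\end{lemma}
\begin{proof}
Suppose that there is no such pair, and discard the parties who are authorized alone. Any two members of a minimal authorized set of size at least three would form such a pair. So the unauthorized sets are the cliques of the graph of unauthorized pairs.

In this graph, adjacent vertices $i,j$ have nested closed neighborhoods. Indeed, a vertex in the neighborhood of $i$ but not of $j$ shows that $j$ adds to $i$, and symmetrically. It follows that in each component, a vertex of maximum degree is adjacent to all the others. Make it a root, delete it, and build the trees below it from the rest of the component by induction. The cliques are exactly the chains of the resulting forest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}, item 1]
We adapt the standard lower bound on the entropy of a share~\cite{KGH83}. Take $i,j$ from Lemma~\ref{lem:pair}, and let $T_0(k)=\Shr_i(0,k)$ and $T_1(k)=\Shr_j(0,k)$. Suppose that $A(T_0)=T_1$ with probability $\varepsilon$. Since $\{i,j\}$ is unauthorized, $A$ predicts the share of $j$ from that of $i$ with probability at least $\varepsilon-\delta$ for every secret.

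Let $J\ni i$ be unauthorized with $J\cup\{j\}$ authorized. The parties in $J$ can run $A$ and reconstruct, obtaining the secret $m$ with probability at least $\varepsilon-\delta$. By privacy, on a sharing of $0$ this procedure outputs each $m$ with probability at least $\varepsilon-2\delta$. So $\varepsilon-2\delta\le2^{-b}$. The other direction is symmetric.
\end{proof}

\subsection{Forest structures}
\begin{proof}[Proof of Theorem~\ref{thm:class}, item 2]
Regard the roots as siblings of depth $1$, and let the \emph{edges} now be the pairs of siblings. At depth $r$ use the field $\LL$ of size $B^{a_r-1}$, where
\[
 s_r=n\sum_{r'<r}a_{r'},\qquad a_r=3s_r+12.
\]
The share $H_v$ of a node $v$ consists of its own pieces and those of its ancestors. Two incomparable nodes hold both pieces of some edge, and so can reconstruct. A chain sees only the share of its lowest member, so it suffices to prove privacy for single parties.

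A share contains at most one piece of each edge. We may therefore define $\Sh^v$, the keys (with $D=4$) and the class $\Sour$ as before. Keys have $O_n(b)$ bits.

\emph{The forger.} Let $X_{m,j}$ now consist of all pieces held in the $j$th tree for secret $m$. Each edge is read by at most two trees, and different trees interact only through edges of depth $1$. So (P1)--(P3) and Lemmas~\ref{lem:small} and~\ref{lem:forge} hold with the same proofs.

For a piece $Z$ of a node at depth $r$, let $Z^\uparrow$ be the share of that node's parent, which is empty for a root. Put $\hat Z=(Z^\uparrow,Z)$ and $\lambda_Z=B^{-(a_r+s_r)/4}$. Both $Z^\uparrow$ and $\hat Z$ are uniform, on at most $B^{s_r}$ and $B^{a_r+s_r}$ values respectively. As in the proof of Theorem~\ref{thm:main}, we get a function $Q$, supported on the success set of a forger, with $\Omega(1)\le\E Q\le1$, $\Delta(Q)\le1$ and
\begin{equation}\label{eq:spread}
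 \sum_Z\lambda_Z\|\E[Q\mid\hat Z]\|=O_n(B),
\end{equation}
where $Z$ runs over all pieces of all the sharings. The proof of Lemma~\ref{lem:complete} supplies $W$ and functions $f_i$ satisfying~\eqref{eq:residual}.

\emph{The patches.} For $i=(\theta,j)$ and a node $v$ of tree $j$ with parent $u$, put
\[
 \phi_{\theta,v}=\E[f_i\mid H_v]-\E[f_i\mid H_u],
\]
where the shares are those of $\theta$, and $H_u$ is empty if $v$ is a root. Under $Q+W$, the density of $H_w$ at secret $\theta$ is $\E[Q+W]$ plus the sum of $\phi_{\theta,v}$ over the nodes $v$ on the path to $w$. We cancel each $\phi=\phi_{\theta,v}$ with patch keys $(v,\theta,\omega^+,\omega^-)$. Let
\[
 \kappa=8B^{-2}\sum_{Z\in H_v}\lambda_Z\bigl\|\E[\,|\phi|\mid\hat Z]\bigr\|.
\]
In $\omega^\pm$, draw $H_v$ with density proportional to $\phi^\pm+\kappa$. As $\E[\phi\mid H_u]=0$, the distribution of $H_u$ is the same for both signs.

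For each piece $Z$ of $H_v$ and each value of $Z^\uparrow$, view $\E[\phi^\pm\mid\hat Z]$ as two functions of $Z$. They have equal means, and their norms are at most $B^{s_r/2}\|\E[\,|\phi|\mid\hat Z]\|$. Lemma~\ref{lem:pad}, whose proof works for any extension field, applies to them because $B^{1-a_r/2+s_r/2}=B^{-2}\lambda_Z$. Use it to draw the partner of $Z$ given $\hat Z$. Let all other edges be uniform, and scale the measure to mass $\E\phi^++\kappa$.

Consider a party $w$ under this measure.
\begin{itemize}
\item If $w$ is $v$ or lies below it, its density is $\phi^++\kappa$ for $m\ne\theta$, and $\phi^++\kappa-\phi$ for $m=\theta$.
\item If $w$ lies above $v$, it sees part of $H_u$, whose distribution does not depend on $m$.
\item Otherwise, for a single piece $Z$ of $H_v$, it sees $Z^\uparrow$, the partner $(y,m+h_y(Z))$, and independent uniform pieces. By Lemma~\ref{lem:pad}, this distribution does not depend on $m$.
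\end{itemize}
So $Q+W$ together with all the patches is perfectly private.

\emph{The mass.} By~\eqref{eq:residual}, $|\phi|\le\E[Q\mid H_v]+\E[Q\mid H_u]+O_n(1)$. The pieces of $H_v$ are independent, so
\[
 \|\E[\,|\phi|\mid\hat Z]\|\le2\|\E[Q\mid\hat Z]\|+O_n(1).
\]
By~\eqref{eq:spread}, the numbers $\kappa$ add up to $O_n(1/B)$. Also $\E\phi_{\theta,v}^+\le\E|f_i|=2\,\E f_i^+$. The total mass is therefore at most $5/2+2n+o(1)$, and the forger succeeds with probability $\Omega(1/n)$ under the normalized measure.
\end{proof}

\section{Weak authentication and condensing}\label{sec:rest}
We first prove the two positive parts of Theorem~\ref{thm:rest}. Like the extractor of~\cite{BD07}, they apply random functions to shares and take a union bound over keys.

Write $F,G$ for the two shares. Fix a key $k$ and a number $\tau>0$. Call a value of $F(\cdot,k)$ or $G(\cdot,k)$ \emph{light} if it occurs for at most a $\tau$ fraction of the secrets. Each side has at most $1/\tau$ other values, and the two shares determine the secret. Hence \emph{all but $\tau^{-2}$ secrets have a light share}.

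\begin{proof}[Proof of item 1]
Let $f,g$ map shares to four-element subsets of the grid $[3]^2$. Define $(T_0(k),T_1(k))$ to be the first of the nine points outside $f(F(0,k))\cup g(G(0,k))$. A forger succeeds only if this point lies in a certain three-element set $E$, and there are at most $54$ such sets. So it fails whenever $E\subseteq f(F(0,k))$ or $E\subseteq g(G(0,k))$.

Choose $f,g$ at random, and take $\tau=10^{-6}/(d+4)$, so that $\tau^{-2}\le B/100$. For fixed $k$ and $E$, add up the frequencies of the light values, on both sides, whose image contains $E$. A random four-element set contains $E$ with probability $1/21$, so this sum has expectation at least $0.99/21$. The squared frequencies add up to at most $2\tau$. By Hoeffding's inequality, the sum falls $10^{-3}$ below its expectation with probability at most $e^{-(d+4)}$.

A union bound gives $f,g$ such that, for all $k$ and $E$,
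\[
 \Pr_m[E\subseteq f(F(m,k))]+\Pr_m[E\subseteq g(G(m,k))]\ge1/25.
\]
After averaging over any source, one of the two terms is at least $1/50$. By privacy it is at least $1/50-\delta$ for $m=0$.
\end{proof}

\begin{proof}[Proof of item 2]
We may assume that $\ell$ is large. Let $q\le\ell$ be a positive integer, $R=32q^2$ and $\tau=1/R$. A \emph{trial} consists of uniform secrets $m_1,\dots,m_{2q}$ and random maps $f,g$ from shares to $[R]$. It \emph{succeeds} on $k$ if one of the lists $(f(F(m_i,k)))_i$ and $(g(G(m_i,k)))_i$ has at least $q$ distinct entries.

Except with probability $2qR^2/B\le1/4$, every $m_i$ has a light share, and then $q$ of them are light on the same side. Except with probability $4q^2(\tau+1/R)=1/4$, no two light entries on the same side have the same image. So a trial succeeds on $k$ with probability at least $1/2$, and some sequence of $d+1$ trials contains a success for every key.

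Map each key to the index of its first successful trial, a successful side, and the list on that side. There are at most $2(d+1)R^{2q}$ outputs, which is at most $2^\ell$ for a suitable $q=\Omega(\ell/\log\ell)$.

Fix a source and an output, say with list $(z_i)$ on the side of $F$. Among its $q$ distinct entries, some $z_i$ has $\Pr[f(F(0,K))=z_i]\le1/q$. The output occurs only if $f(F(m_i,K))=z_i$, and by privacy this has probability at most $1/q+\delta$.
\end{proof}

\begin{proof}[Proof of the converse]
Use the scheme of Section~\ref{sec:con} with $D=2b$. Any map to $\{0,1\}^\ell$ is constant on a set $E$ of curve keys of density $\rho\ge2^{-\ell}$. Let $r=2\ell$ and $\lambda=\frac12\ln r$, and let $S$ be a statistic with $\|g\|_\infty\le1$ and $\sigma\le1$.

Since $r\le D$, the moment $\E S^r$ is the same as it would be for fully independent sharings. In that case (P3) gives $\E e^{\pm\lambda S}\le e^r$. From $|s|^r\le(r/(e\lambda))^re^{\lambda|s|}$ we get $\E S^r\le2(r/\lambda)^r$, and so
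\[
 \E[S\mid E]\le(2/\rho)^{1/r}\,r/\lambda\le2r/\lambda.
\]
Thus $Q=\frac{\lambda}{2r}\,\ind_E/\rho$ has $\Delta(Q)\le1$ and $\E Q\le1$. It is spread because $\|Q\|\le\sqrt B$. By Lemma~\ref{lem:complete}, some source gives $E$ probability at least $\lambda/(8r)=\ln(2\ell)/(32\ell)$.
\end{proof}

\end{document}
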